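# A SHORT PROOF OF TWO STRONG CONVERGENCE THEOREMS OF HALPERN'S TYPE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $\alpha$-inverse-strongly monotone mapping $A$ on a closed convex subset $C$ of a real Hilbert space, and a maximal monotone operator $B$ with domain in $C$, such that $A+B$ has a zero. Takahashi, Wong and Yao proved two strong convergence theorems of Halpern's type for $A+B$, with step sizes in $[a,2\alpha]$, $a>0$. We deduce both theorems from one elementary inequality. The proof uses no asymptotic regularity, no weak convergence and no comparison of resolvents. It also shows that the conditions on differences of consecutive step sizes can be deleted from both theorems when their other hypotheses are kept.

*Mathematics Subject Classification*: 47H05, 47H09, 47J25.
*Key words and phrases*: Halpern iteration, forward-backward method, maximal monotone operator, inverse-strongly monotone mapping, strong convergence.

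## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $\alpha>0$, one calls $A:C\to H$ *$\alpha$-inverse-strongly monotone* when
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We work under the following hypothesis.

**(H)** $A:C\to H$ is $\alpha$-inverse-strongly monotone, $B$ is a maximal monotone operator on $H$ with $\mathrm{dom}(B)\subset C$, and $Z=(A+B)^{-1}0$ is nonempty.

For $\lambda>0$, write $J_\lambda=(I+\lambda B)^{-1}$ and $T_\lambda=J_\lambda(I-\lambda A)$. The point of $Z$ nearest to $u$ is denoted by $P_Zu$. The basic conditions on the parameters are
$$0<a\le\lambda_n\le2\alpha,\qquad 0<\alpha_n<1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.1}$$
Extending work of Halpern [9], Wittmann [18] and Zhou [20], Takahashi, Wong and Yao obtained the following two results [17, Theorems 9 and 10].

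**Theorem 1.** *Assume* (H) *and* (1.1), *and take $u,x_1\in C$. In each of the following cases, $\{x_n\}$ converges strongly to $P_Zu$.*

(i) *$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{\lambda_n}x_n$, where $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$.*

(ii) *$x_{n+1}=\beta_nx_n+(1-\beta_n)(\alpha_nu+(1-\alpha_n)T_{\lambda_n}x_n)$, where $0<c\le\beta_n\le d<1$ and $\lambda_{n+1}-\lambda_n\to0$.*

Put $z=P_Zu$. After boundedness has been checked, each proof in [17] has four stages.

- (a) A resolvent estimate compares $T_{\lambda_n}$ with $T_{\lambda_{n+1}}$.
- (b) Asymptotic regularity, $x_n-T_{\lambda_n}x_n\to0$, is derived from a recursive inequality in case (i), and from Suzuki's lemma [16] in case (ii).
- (c) Weak compactness and demiclosedness give $\limsup\langle u-z,x_n-z\rangle\le0$.
- (d) A recursive inequality for $\|x_n-z\|^2$ gives convergence.

Stages (b)–(d) also form the standard proof for one nonexpansive mapping; see [2, Theorem 30.1] and [4]. Boţ and Meier [3] use all four stages for a closely related method with variable step sizes. Related methods in Banach spaces are treated in [11].

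There are two known variations. For averaged iterations, Maingé's lemma [12] can replace Suzuki's, at the cost of a case distinction and of carrying out (b) and (c) along a subsequence; see, for example, [6]. Alternatively, (c) can be obtained by comparing the iterates with Browder's approximating curve, as in Shioji and Takahashi [15] and Körnlein [10]; see also [8] on removing weak compactness. The latter arguments are the closest to ours, but they still depend on (b).

In this paper we dispense with (a), (b) and (c). Their purpose is to make the error term in (d) asymptotically nonpositive. We bound that term instead by a telescoping difference: for every $\varepsilon>0$ there are $p\in C$ and $r>0$ such that
$$\|u-z\|^2-\|u-T_\lambda x\|^2\le\varepsilon+\frac r\lambda\left(\|x-p\|^2-\|T_\lambda x-p\|^2\right)\tag{1.2}$$
for all $x\in C$ and $0<\lambda\le2\alpha$. Case (i) then follows from a single recursion for
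$$\|x_n-z\|^2+\frac{r\alpha_n}{\lambda_n}\|x_n-p\|^2,$$
and case (ii) follows by completing a square. A few more lines show that neither case needs its condition on $\lambda_{n+1}-\lambda_n$.

The ingredients are classical. The point $p$ lies on the approximating curve of Browder [5] and Halpern [9], adapted to $A+B$, and we prove the convergence of this curve by Halpern's argument. Telescoping goes back to Riesz's proof of the mean ergodic theorem [14], and it is used with arbitrary points of the graph in ergodic theorems for monotone operators such as [13]. The left side of (1.2) has a continuous-time counterpart in [7]. Our contribution is to combine these ideas so that asymptotic regularity is no longer needed.

## 2. Preliminaries

We take two standard results for granted. One is Banach's contraction principle. The other is Minty's theorem, which is already needed to define the iterations: the resolvent $J_\lambda$ of a maximal monotone operator $B$ is a single-valued nonexpansive mapping from all of $H$ into $\mathrm{dom}(B)$; see [2].

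Under (H), the mapping $A$ is Lipschitz continuous, $A+B$ is monotone, and $T_\lambda$ maps $C$ into $C$. We shall use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\tag{2.1}$$
and the following form of a familiar fact about real sequences [1, 19].

**Lemma 2.** *Suppose that $s_n,b_n,\delta\ge0$, $\tau_n\in[0,1]$, $\sum b_n<\infty$ and $\sum\tau_n=\infty$. If*
$$s_{n+1}\le(1-\tau_n)s_n+\tau_n\delta+b_n$$
*for all large $n$, then $\limsup s_n\le\delta$.*

*Proof.* For large $m$ and all $n\ge m$, induction gives
$$s_n\le\delta+s_m\prod_{k=m}^{n-1}(1-\tau_k)+\sum_{k=m}^{n-1}b_k.$$
The product tends to $0$ as $n\to\infty$. Let $n\to\infty$ and then $m\to\infty$. ∎

## 3. Inverse-strongly Monotone Mappings

We first test one forward-backward step against an arbitrary point of the graph of $A+B$.

**Lemma 3.** *Assume* (H). *If $x\in C$, $\lambda>0$, $y=T_\lambda x$ and $v\in(A+B)p$, then*
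$$2\lambda\langle v,y-p\rangle\le\|x-p\|^2-\|y-p\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2.\tag{3.1}$$
*In particular, $\|T_\lambda x-z\|\le\|x-z\|$ for $z\in Z$ and $0<\lambda\le2\alpha$.*

*Proof.* We have $(x-y)/\lambda-Ax\in By$ and $v-Ap\in Bp$. Since $B$ is monotone,
$$2\lambda\langle v,y-p\rangle\le2\langle x-y,y-p\rangle-2\lambda\langle Ax-Ap,y-p\rangle.$$
The first term on the right equals $\|x-p\|^2-\|y-p\|^2-\|x-y\|^2$, and
$$\langle Ax-Ap,y-p\rangle\ge\alpha\|Ax-Ap\|^2-\|Ax-Ap\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$
This proves (3.1). For the last assertion, take $p=z$ and $v=0$. ∎

To obtain (1.2), we choose $v$ to be a positive multiple of $u-p$.

**Lemma 4.** *Assume* (H) *and take $u\in H$. Then $Z$ has a unique point $z$ nearest to $u$. For every $\varepsilon>0$ there are $p\in C$ and $r>0$ such that* (1.2) *holds for all $x\in C$ and $0<\lambda\le2\alpha$.*

*Proof.* For $0<t\le\frac12$ and $x,y\in C$, expanding the square gives
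$$\|(1-t)(x-y)-\alpha(Ax-Ay)\|^2\le(1-t)^2\|x-y\|^2-(1-2t)\alpha^2\|Ax-Ay\|^2.$$
The contraction principle therefore provides $p_t\in C$ with
$$p_t=J_\alpha\big(tu+(1-t)p_t-\alpha Ap_t\big),\quad\text{that is,}\quad t(u-p_t)\in\alpha(A+B)p_t.\tag{3.2}$$
Let $p_0$ be any point of $Z$, so that (3.2) also holds for $t=0$. For $0\le s<t\le\frac12$, the monotonicity of $A+B$ gives
$$(t-s)\langle u-p_t,p_t-p_s\rangle\ge s\|p_t-p_s\|^2\ge0,$$
and hence
$$\|p_t-p_s\|^2\le\|u-p_s\|^2-\|u-p_t\|^2.\tag{3.3}$$
Thus $\|u-p_t\|$ is nondecreasing as $t\downarrow0$ and is bounded by $\|u-p_0\|$. By (3.3) again, $p_t$ is Cauchy as $t\downarrow0$. Call its limit $z\in C$. Passing to the limit in the equation in (3.2) shows that $z\in Z$. Taking $s=0$ and $t\downarrow0$ in (3.3) gives $\|u-z\|^2+\|z-p_0\|^2\le\|u-p_0\|^2$. As $p_0\in Z$ was arbitrary, $z$ is the unique nearest point.

Now fix $t>0$ so small that $p=p_t$ satisfies $\|u-z\|^2\le\varepsilon+\|u-p\|^2$, and put $r=\alpha/t$. For $y=T_\lambda x$,
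$$\|u-z\|^2-\|u-y\|^2\le\varepsilon+\|u-p\|^2-\|u-y\|^2\le\varepsilon+2\langle u-p,y-p\rangle.$$
Lemma 3 with $v=(u-p)/r$ now gives (1.2). ∎

## 4. Main Results

Both iterations have the form
$$y_n=T_{\lambda_n}x_n,\qquad w_n=\alpha_nu+(1-\alpha_n)y_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)w_n,\tag{4.1}$$
with $u,x_1\in C$ and $\beta_n\in[0,1]$. The first is the case $\beta_n=0$. We write $z=P_Zu$ and begin with an estimate common to both.

**Lemma 5.** *Assume* (H) *and* (1.1). *The sequences in* (4.1) *are bounded. For every $\varepsilon>0$ there are $p\in C$, $r>0$ and $K\ge0$ such that, with $\theta_n=r\alpha_n/\lambda_n$,*
$$\|w_n-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n(\varepsilon+K\alpha_n)+\theta_n\left(\|x_n-p\|^2-\|w_n-p\|^2\right)\tag{4.2}$$
*for all $n$.*

*Proof.* By Lemma 3, $\|y_n-z\|\le\|x_n-z\|$. By convexity and induction, a closed ball about $z$ containing $u$ and $x_1$ therefore contains all $x_n$, $y_n$ and $w_n$.

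Take $p$ and $r$ from Lemma 4, and put $D_n=\|x_n-p\|^2-\|y_n-p\|^2$. By (2.1) and (1.2),
$$\begin{aligned}\|w_n-z\|^2&=(1-\alpha_n)\|y_n-z\|^2+\alpha_n\left(\|u-z\|^2-\|u-y_n\|^2\right)+\alpha_n^2\|u-y_n\|^2\\&\le(1-\alpha_n)\|y_n-z\|^2+\theta_nD_n+\alpha_n\varepsilon+\alpha_n^2\|u-y_n\|^2.\end{aligned}\tag{4.3}$$
The identity (2.1) also gives $\|w_n-p\|^2\le\|y_n-p\|^2+\alpha_n\|u-p\|^2$, so
$$D_n\le\|x_n-p\|^2-\|w_n-p\|^2+\alpha_n\|u-p\|^2.\tag{4.4}$$
Hence (4.2) holds with $K=\sup_n\|u-y_n\|^2+(r/a)\|u-p\|^2$. ∎

We can now prove part (i) of Theorem 1.

**Theorem 6.** *Assume* (H), (1.1), *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. For any $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)$$
*converges strongly to $P_Zu$.*

*Proof.* Fix $\varepsilon>0$ and apply Lemma 5. Put $Q=\sup_n\|x_n-p\|^2$ and
$$V_n=\|x_n-z\|^2+\theta_n\|x_n-p\|^2.$$
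Since $w_n=x_{n+1}$, inequality (4.2) gives
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n(\varepsilon+K\alpha_n+Q\theta_n)+Q|\theta_{n+1}-\theta_n|.$$
Here $K\alpha_n+Q\theta_n\to0$. The last term is summable, because
$$|\theta_{n+1}-\theta_n|\le\frac ra|\alpha_{n+1}-\alpha_n|+\frac r{a^2}|\lambda_{n+1}-\lambda_n|.$$
By Lemma 2, $\limsup\|x_n-z\|^2\le\limsup V_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to z$. ∎

The next theorem contains part (ii) of Theorem 1. It has no condition on $\lambda_{n+1}-\lambda_n$.

**Theorem 7.** *Assume* (H), (1.1) *and $0<c\le\beta_n\le d<1$. For any $u,x_1\in C$, the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big)$$
*converges strongly to $P_Zu$.*

*Proof.* Fix $\varepsilon>0$ and apply Lemma 5. The sequences are bounded and $\theta_n\le r\alpha_n/a$, so there is a constant $L$ with
$$\theta_n\left(\|x_n-p\|^2-\|w_n-p\|^2\right)\le2L\alpha_n\|x_n-w_n\|\le c\|x_n-w_n\|^2+\frac{L^2}{c}\alpha_n^2.$$
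Put $\tau_n=(1-\beta_n)\alpha_n\ge(1-d)\alpha_n$. By (2.1), (4.2) and $\beta_n\ge c$,
$$\begin{aligned}\|x_{n+1}-z\|^2&=\beta_n\|x_n-z\|^2+(1-\beta_n)\left(\|w_n-z\|^2-\beta_n\|x_n-w_n\|^2\right)\\&\le(1-\tau_n)\|x_n-z\|^2+\tau_n\big(\varepsilon+(K+L^2/c)\alpha_n\big).\end{aligned}$$
By Lemma 2, $\limsup\|x_n-z\|^2\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to z$. ∎

Theorem 1 is now proved in full. So far we have discarded the last term of (3.1). Keeping it improves Theorem 6.

**Theorem 8.** *Assume* (H), (1.1) *and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then the conclusion of Theorem 6 holds without any condition on $\lambda_{n+1}-\lambda_n$.*

*Proof.* Fix $\varepsilon>0$ and keep the notation of Lemma 5 and its proof. Put
$$\kappa_n=1-\frac{\lambda_n}{2\alpha}\in[0,1),\qquad\theta_n'=\frac{r\alpha_n}{2\alpha},$$
so that $\theta_n=\theta_n'+\kappa_n\theta_n$. By (3.1) with $v=0$ at the point $z$,
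$$\|y_n-z\|^2\le\|x_n-z\|^2-\kappa_n\|x_n-y_n\|^2.$$
By boundedness, there is a constant $L$ with
$$\theta_nD_n\le2L\alpha_n\|x_n-y_n\|\le\tfrac12\|x_n-y_n\|^2+2L^2\alpha_n^2.$$
Multiply the first of these inequalities by $1-\alpha_n$ and the second by $\kappa_n$, and add. Whenever $\alpha_n\le\frac12$, we obtain
$$(1-\alpha_n)\|y_n-z\|^2+\theta_nD_n\le(1-\alpha_n)\|x_n-z\|^2+\theta_n'D_n+2L^2\alpha_n^2.$$
Insert this in (4.3), and use (4.4) and $\theta_n'\le\theta_n$. It follows that (4.2) holds for all large $n$ with $\theta_n'$ and $K+2L^2$ in place of $\theta_n$ and $K$. Since $\theta_n'\to0$ and $\sum|\theta_{n+1}'-\theta_n'|<\infty$, the proof of Theorem 6 applies with $\theta_n'$. ∎

**Remark 1.** The improvement in Theorem 7, and that in Theorem 8 when $\sup\lambda_n<2\alpha$, concern uniformly averaged mappings. They are accessible by Maingé's method [12], and we claim no novelty for those statements. Theorem 8 also allows step sizes that vary arbitrarily in $[a,2\alpha]$ and approach or equal $2\alpha$. We do not know an earlier statement of that case.

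## 5. Applications

The normal cone operator $N_C$ is maximal monotone with domain $C$, and all its resolvents equal the metric projection $P_C$; see [2]. By the definition of $N_C$, the zero set of $A+N_C$ is
$$VI(C,A)=\{w\in C:\langle Aw,y-w\rangle\ge0,\ \forall y\in C\}.$$
Theorem 8 with $B=N_C$ therefore gives [17, Theorem 11] without its summability condition on the step sizes.

**Theorem 9.** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone with $VI(C,A)\neq\emptyset$. Assume* (1.1) *and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. For any $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)$$
*converges strongly to $P_{VI(C,A)}u$.*

Likewise, the condition $\sum|t_{n+1}-t_n|<\infty$ can be deleted from Zhou's theorem [20], as stated in [17, Theorem 1] and extended in [17, Theorem 13].

**Theorem 10.** *Suppose that $k<1$ and that $U:C\to H$ has a nonempty fixed point set $F(U)$ and satisfies*
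$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2,\quad\forall x,y\in C.$$
*Assume $k\le t_n\le b<1$, $0<\alpha_n<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. For any $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C\big(t_nx_n+(1-t_n)Ux_n\big)$$
*converges strongly to $P_{F(U)}u$.*

*Proof.* Put $A=I-U$ and $\alpha=(1-k)/2$. Expanding $\|Ux-Uy\|^2$ shows that $A$ is $\alpha$-inverse-strongly monotone. Clearly $F(U)\subset VI(C,A)$. Conversely, if $w\in VI(C,A)$ and $q\in F(U)$, then $\alpha\|Aw\|^2\le\langle Aw,w-q\rangle\le0$, so $w\in F(U)$. Now apply Theorem 9 with $\lambda_n=1-t_n\in[1-b,2\alpha]$. ∎
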